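# Limitations and advantages of deep nets approximation in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep nets of fixed size with a suitable activation function are dense in $L^2$, so they obey no lower bound in that norm. We determine what remains of this power when targets in one reproducing kernel Hilbert space, with eigenvalues $\beta_k$, are approximated in the norm of another, with eigenvalues $\alpha_k$ of Gevrey or analytic type. For nets with $n$ neurons and $n$ weights, the optimal squared error is the quotient of $\sup_{k\ge m}k^{2m}\beta_k$ by $\sup_{k\ge m}k^{2m}\alpha_k$, where the exponent and the cut-off $m$ are of order $n^{1/(d-1)}$. The lower bound allows any depth, unbounded weights and freely chosen activation functions that are smooth on a dense open set. Up to a logarithm, it holds outside a set of targets of exponentially small probability. The upper bound needs only two hidden layers and one fixed sigmoidal function. In particular, if the target has finitely many more derivatives than the norm requires, depth multiplies the approximation exponent by exactly $1/a$ for $\alpha_k=e^{-k^a}$ with $a<1$, and leaves it unchanged for $a\ge1$.

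*Keywords:* Deep nets, shallow nets, arbitrary activation functions, lower bounds, reproducing kernel Hilbert space

## 1. Introduction

One explanation of the benefit of depth is that deep nets overcome lower bounds which hold for all shallow nets. Lin [10] stressed that this explanation is convincing only if the lower bounds hold for most targets. He considered targets in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and measured the error in a second Hilbert space $\mathcal H^*$. He showed that the squared error of shallow nets with $n$ neurons and arbitrary activation functions is typically of order $\beta_s/\alpha_s$, with $s\asymp n^{1/(d-1)}$. He then compared this with the theorem of Maiorov and Pinkus [13] (see also [7]) that two hidden layers of fixed size approximate every continuous function uniformly.

This comparison concerns $\mathcal H^*=L^2$. It leaves open how well deep nets do for the other pairs $(\mathcal H_K,\mathcal H^*)$, whether they always beat shallow nets, and whether more than two hidden layers help. Arguments based on entropy or Vapnik–Chervonenkis dimension do not apply to these classes of nets, which are dense in $C(\mathbf B^d)$.

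We answer the three questions by proving the counterpart of Lin's theorem for deep nets. The advantage of depth is governed by the smoothness of the error norm. In Sobolev norms a fixed size suffices, and in Gevrey norms there is a finite rate, which we determine. In analytic norms deep nets are no better than shallow nets with a comparable number of weights. Two hidden layers attain the optimal rate in all these cases.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 constructs the probability measure and proves a general lower bound for it. Section 5 contains the remaining proofs.

## 2. Main results

Let $d\ge2$ and let $\mathbf B^d$ be the closed unit ball of $\mathbf R^d$. The shallow nets are

$$\mathcal N_n:=\Big\{\sum_{i=1}^n\phi_i(\xi_i\cdot x):\ \xi_i\in\mathbf S^{d-1},\ \phi_i\in L^2([-1,1])\Big\}.$$

A deep net with $n$ neurons computes in turn $z_i=\sigma_i(y_i)$, $i=1,\dots,n$, where $y_i$ is an affine function of $x,z_1,\dots,z_{i-1}$. Its output is an affine function of $x,z_1,\dots,z_n$. Its weights are the coefficients of the linear parts of these affine functions.

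Let $\mathcal D_{n,W}$ be the set of outputs of nets with at most $n$ neurons and at most $W$ nonzero weights, in which each $\sigma_i:\mathbf R\to\mathbf R$ is $C^\infty$ on a dense open set. The architecture and the $\sigma_i$ may depend on the target, and the $\sigma_i$ may be discontinuous. Some smoothness condition is necessary, since Kolmogorov's theorem [8] represents every continuous function exactly with merely continuous $\sigma_i$.

For a smooth $\sigma$, let $\mathcal D^\sigma_{n,W}\subset\mathcal D_{n,W}$ consist of the nets with two hidden layers of the form

$$c_0+\sum_ic_i\,\sigma\Big(\sum_jc_{ij}\,\sigma(w_j\cdot x+b_j)+b_i'\Big).$$

### 2.1. Reproducing kernel Hilbert spaces

We normalize Lebesgue measure on $\mathbf B^d$ to have mass one. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, let $V_k=\mathcal P_k\ominus\mathcal P_{k-1}$ in $L^2(\mathbf B^d)$, and let $f_k$ be the projection of $f$ onto $V_k$. The spaces $\mathcal H_K$ and $\mathcal H^*$ of [10] are given by the norms

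$$\|f\|_K^2=\sum_{k\ge0}\frac{\|f_k\|_2^2}{\beta_k},\qquad \|f\|_*^2=\sum_{k\ge0}\frac{\|f_k\|_2^2}{\alpha_k}.$$

Throughout, $\alpha_k$ and $\beta_k/\alpha_k$ are positive and nonincreasing. We write $\mathcal H_K^R$ for the ball of radius $R$ in $\mathcal H_K$, and

$$dist(f,\mathcal E,\mathcal H^*)=\inf_{g\in\mathcal E\cap\mathcal H^*}\|f-g\|_*.$$

Put $\nu_k=\log(\alpha_k/\alpha_{2k})$. We consider two kinds of error norm, with a constant $C_0\ge1$.

**(G)** *Gevrey type.* There are $0<\theta_0\le\theta<1$ such that $\nu_k\ge k^{\theta_0}/C_0$ and $\nu_l\le C_0(l/k)^\theta\nu_k$ for all $l\ge k\ge1$.

**(A)** *Analytic type.* $\nu_k\ge k/C_0$ for all $k\ge1$. In this case we put $\theta_0=1$.

For example, $\alpha_k=e^{-k^a}$ satisfies (G) if $0<a<1$ and (A) if $a\ge1$. Nothing further is assumed about $\beta_k$. For integers $s\ge m\ge1$ define

$$\Delta(m,s):=\frac{\sup_{k\ge s}k^{2m}\beta_k}{\sup_{k\ge s}k^{2m}\alpha_k}.\tag{2.1}$$

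### 2.2. Results and remarks

Below, $\rho$ is the probability measure on $\mathcal H_K^R$ constructed in Section 4. It does not depend on $n$, $W$ or $\mathcal H^*$. The function $\sigma$ is one fixed, strictly increasing, $C^\infty$ sigmoidal function.

**Theorem 2.1.** *Assume (G) or (A). There are constants $c,C,n_0>0$, depending only on $d,C_0,\theta_0,\theta$, with the following property. Let $n\ge n_0$ and $n\le W\le n^2$, and put*

$$\Delta_-=\Delta\big(\lfloor cn^{1/(d-1)}\rfloor,\ \lfloor c(n^{1/(d-1)}+W^{1/d})\rfloor\big),$$

$$\Delta_+=\Delta\big(\lceil Cn^{1/(d-1)}\rceil,\ \lceil C(n^{1/(d-1)}+(W\log n)^{1/d})\rceil\big).$$

*Then*

$$cR^2\Delta_+\le\sup_{f\in\mathcal H_K^R}dist(f,\mathcal D_{n,W},\mathcal H^*)^2\le\sup_{f\in\mathcal H_K^R}dist(f,\mathcal D^\sigma_{n,W},\mathcal H^*)^2\le4R^2\Delta_-.\tag{2.2}$$

*Moreover, with $\rho$-probability at least $1-\exp(-n^{d/(d-1)})$,*

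$$dist(f,\mathcal D_{n,W},\mathcal H^*)^2\ge\frac{cR^2\Delta_+}{\log^2n}.\tag{2.3}$$

If $W\le n^{d/(d-1)}/\log n$, all four arguments of $\Delta$ are of order $n^{1/(d-1)}$. For denser nets the two bounds differ by a factor $\log n$ in the number of weights.

For comparison we record the theorem of [10, 12] in a form that holds for the same measure $\rho$. It needs neither (G) nor (A).

**Proposition 2.2.** *There are $c,C>0$ depending only on $d$ such that, for $n\ge2$, $s_-=\lfloor cn^{1/(d-1)}\rfloor$ and $s_+=\lceil Cn^{1/(d-1)}\rceil$,*

$$cR^2\frac{\beta_{s_+}}{\alpha_{s_+}}\le\sup_{f\in\mathcal H_K^R}dist(f,\mathcal N_n,\mathcal H^*)^2\le R^2\frac{\beta_{s_-}}{\alpha_{s_-}}.$$

*The lower bound, divided by $\log^2n$, holds for an individual $f$ with $\rho$-probability at least $1-\exp(-n^{d/(d-1)})$.*

Shallow nets have $O(n)$ weights. At that budget, the whole effect of depth is the factor $k^{2m}$ in (2.1).

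**Corollary 2.3.** *Let $\alpha_k=e^{-k^a}$ with $a>0$. Write $E_n^{\rm deep}(f)=dist(f,\mathcal D_{n,n},\mathcal H^*)$ and $E_n^{\rm sh}(f)=dist(f,\mathcal N_n,\mathcal H^*)$. The following relations hold as $n\to\infty$.*

*(i) If $\beta_k=(k+1)^{-2r}\alpha_k$ with $r>0$, then*

$$\sup_{\mathcal H_K^R}E_n^{\rm sh}\asymp n^{-\frac r{d-1}},\qquad\sup_{\mathcal H_K^R}E_n^{\rm deep}\asymp n^{-\frac{r}{\min\{a,1\}(d-1)}}.$$

*For $\rho$-almost every $f$, the same orders hold within a factor $\log n$. For $\mathcal D_{n,n^2}$ the exponent is $r\max\{\frac1{a(d-1)},\frac2d\}$, up to logarithmic factors in the error.*

*(ii) If $\beta_k=e^{-k^b}$ with $b>a$, then for $\rho$-almost every $f$,*

$$\log\frac1{E_n^{\rm sh}(f)}\asymp n^{\frac b{d-1}},\qquad\log\frac1{E_n^{\rm deep}(f)}\asymp\begin{cases}n^{\frac1{d-1}}\log n,&b\le1,\\ n^{\frac b{d-1}},&b>1.\end{cases}$$

*(iii) If $\beta_k=e^{-k^b}$ with $b>0$, then for $\rho$-almost every $f$,*

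$$-\log\inf\{\|f-g\|_2:\ g\in\mathcal D_{n,n},\ \|g\|_K\le4R\}\asymp n^{\frac{\max\{b,1\}}{d-1}}.$$

Part (iii) concerns the ordinary $L^2$ error. Universality at fixed size disappears once the output of the net is required to be about as regular as the target.

For a Sobolev norm, $\alpha_k=(k+1)^{-2r}$, the denominator of (2.1) is infinite when $m>r$. In agreement with this, our construction shows that $\mathcal D^\sigma_{n,n}$ is then dense for a fixed $n$ (Remark 5.7). The theorem does not cover sequences lying between (G) and (A), such as $\exp(-k/\log(k+2))$.

## 3. Comparisons and related work

Maiorov [11] found the minimax rate of $\mathcal N_n$ on Sobolev classes. Maiorov, Meir and Ratsaby [12] proved that this rate is typical, and Lin [10] extended their result to the pairs $(\mathcal H_K,\mathcal H^*)$. The measure in [10] lives on a product of balls larger than $\mathcal H_K^R$. Ours lives on $\mathcal H_K^R$ itself, which accounts for the logarithm in (2.3).

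The lower bounds for deep nets that we know of restrict the activation function or the weights. Examples are the bounds of Petrova and Wojtaszczyk [19] and the probabilistic bounds for quantized weights in [4, 14]. Geuchen et al. [3, Section 1.1.4] explain that, because of [13], no meaningful $L^p$ lower bound is possible for deep nets with general activation functions. Universality at fixed size also holds for explicit activation functions [21, 22], and Li, Yang and Zhang [9] have extended it to Sobolev norms of every finite order. Theorem 2.1 places no quantitative restriction on the activation functions or the weights, and it gives the rate that replaces this universality in smoother norms.

Several ingredients of the proofs are classical. Counting the Taylor coefficients of a superposition goes back to Hilbert [5] and Ostrowski [17], where it yields non-representability. To obtain a sharp error bound from such a count, we combine a weighted degree bound of Kushnirenko's type with Lemma 5.3. That lemma is in the spirit of the restricted range inequalities of Mhaskar and Saff [16].

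In the upper bound, the coding of small cubes by staircase functions is Kolmogorov's [8]. The activation function that lists all polynomials follows [13]. Difference quotients with respect to the weights were used by Mhaskar [15], and the second part of Lemma 5.5 follows Paterson and Stockmeyer [18].

## 4. Construction of the probability measure

Let $\{P_{k,i}\}_i$ be an orthonormal basis of $V_k$. Put $\omega_k=c_d(k+1)^{-d/2}/\log(k+2)$, with $c_d$ chosen so that $\sum_k\omega_k^2\dim V_k=1/2$. With independent standard normal variables $\xi_{k,i}$, set

$$f=R\sum_{k,i}\omega_k\sqrt{\beta_k}\,\xi_{k,i}P_{k,i}.\tag{4.1}$$

Then $\mathbf E\|f\|_K^2=R^2/2$, so $\|f\|_K\le R$ with probability at least $1/2$. We define $\rho$ as the law of $f$ conditioned on this event. Conditioning increases the probability of any event by a factor of at most two.

Let $D_1,\dots,D_p\ge1$. A polynomial map $\Psi:\mathbf R^p\to\mathbf R^N$ has *type* $(D_1,\dots,D_p)$ if each monomial $\prod t_i^{e_i}$ occurring in it satisfies $\sum e_i/D_i\le1$. A linear change of coordinates in $\mathbf R^N$ preserves the type.

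**Lemma 4.1.** *If $\Psi$ has type $(D_1,\dots,D_p)$, then an $\varepsilon$-separated subset of $\Psi(\mathbf R^p)\cap\{|y|\le r\}$ has at most $(1+2r/\varepsilon)^{2p}\prod D_i$ points.*

*Proof.* For $\eta>0$, the set $\Gamma=\{(\eta t,\Psi(t)):t\in\mathbf C^p\}$ is an irreducible algebraic variety of dimension $p$. The restriction to $\Gamma$ of a polynomial of degree at most $j$ is a combination of monomials in $t$ with $\sum e_i/D_i\le j$. There are $(1+o(1))j^p\prod D_i/p!$ such monomials. Comparison with the Hilbert polynomial gives $\deg\Gamma\le\prod D_i$.

We use the volume bounds of Lelong and Stoll [1, Chapter 3]. Divide the $2p$-dimensional volume of $\Gamma\cap B(z,\varrho)$ by the volume of a ball of radius $\varrho$ in $\mathbf C^p$. The quotient is at most $\deg\Gamma$, and it is at least $1$ if $z\in\Gamma$.

Lift the separated points to $\Gamma$. The open balls of radius $\varepsilon/2$ about the lifts are disjoint, and they lie in a ball of radius $r+\varepsilon/2+O(\eta)$. Compare volumes and let $\eta\to0$. ∎

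For a continuous linear functional $L$ on $\mathcal H^*$, put $a_k(L)=\sum_iL(P_{k,i})^2$. The square of its dual norm is $\sum_k\alpha_ka_k(L)$.

**Lemma 4.2.** *Let $L_1,\dots,L_N$ be linearly independent continuous functionals on $\mathcal H^*$. Suppose that, for some $\Delta>0$ and some integer $\mu$, every $L$ in their span satisfies*

$$\Delta\sum_k\alpha_ka_k(L)\le2\sum_{k\le\mu}\beta_ka_k(L).\tag{4.2}$$

*Suppose also that the vectors $(L_ig)_{i\le N}$, $g\in\mathcal E\cap\mathcal H^*$, lie in the closure of the union of the images of $H$ polynomial maps of type $(D_1,\dots,D_p)$, where*

$$\log H+\sum_i\log D_i+9p\le N/2.\tag{4.3}$$

*Then $dist(f,\mathcal E,\mathcal H^*)^2\ge R^2N\omega_\mu^2\Delta/200$ with $\rho$-probability at least $1-4e^{-N/2}$. In addition, some $f\in\mathcal H_K^R$ satisfies $dist(f,\mathcal E,\mathcal H^*)^2\ge R^2N\Delta/(400\dim\mathcal P_\mu)$.*

*Proof.* For $f$ as in (4.1), condition (4.2) gives

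$$\operatorname{Var}L(f)\ge\tfrac12R^2\omega_\mu^2\Delta\sum_k\alpha_ka_k(L).$$

Change the basis of the span so that $\mathbf Lf=(L_if)_i$ is a standard Gaussian vector. By duality,

$$|\mathbf Lu|^2\le\frac{2\|u\|_*^2}{R^2\omega_\mu^2\Delta},\qquad u\in\mathcal H^*.\tag{4.4}$$

We have $|\mathbf Lf|\le2\sqrt N$ outside an event of probability $e^{-N/2}$. In each of the $H$ images, choose a maximal $\sqrt N/10$-separated subset of the part lying in $\{|y|\le3\sqrt N\}$. By Lemma 4.1 and (4.3), this gives at most $H\,61^{2p}\prod D_i\le e^{N/2}$ points.

If $|\mathbf Lf|\le2\sqrt N$ and $\mathbf Lf$ is at distance less than $\sqrt N/10$ from the images, then it is within $\sqrt N/5$ of a chosen point. A ball of that radius has Gaussian measure at most $(\sqrt e/5)^N\le e^{-N}$. Hence, with probability at least $1-2e^{-N/2}$, we have $|\mathbf L(f-g)|\ge\sqrt N/10$ for all $g\in\mathcal E\cap\mathcal H^*$. The first claim follows from (4.4) and conditioning.

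For the second claim, repeat the argument with $\omega_k^2=1/(2\dim\mathcal P_\mu)$ for $k\le\mu$ and $\omega_k=0$ for $k>\mu$. ∎

## 5. Proofs

Constants $c,C$ may change from line to line. We begin with some facts about polynomials; see [2] for background.

Regard a function of $x\in\mathbf B^d$ as a function of $X=(x,y)\in\mathbf S^{d+1}$, where $y\in\mathbf R^2$. This preserves the normalized $L^2$ norm, and it turns $V_k$ into a space of spherical harmonics of degree $k$. Thus the Laplace–Beltrami operator $\Omega=\sum_{i<j}(X_i\partial_j-X_j\partial_i)^2$ acts on $V_k$ as $-k(k+d)$, and

$$\|P\|_\infty\le Ck^d\|P\|_2,\qquad P\in\mathcal P_k,\ k\ge1.\tag{5.1}$$

A point $Z=(w,y)\in\mathbf C^{d+2}$ with $Z\cdot Z=1$ can be written as $X\cos(it)+X'\sin(it)$, with $X,X'$ real and orthonormal and $0\le t\le|\operatorname{Im}Z|$. The growth bound for trigonometric polynomials therefore gives

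$$|P(w)|\le e^{k|\operatorname{Im}Z|}\|P\|_\infty,\qquad P\in\mathcal P_k.\tag{5.2}$$

Taking $y=(\sqrt{1-w\cdot w},0)$, we get, for real $x$ with $|x|\le1/2$ and complex $w$ with $|w-x|\le1/4$,

$$|P(w)|\le e^{Ck|w-x|}\|P\|_\infty.\tag{5.3}$$

Under (G) or (A), $\alpha_k$ decays faster than any power. So the elements of $\mathcal H^*$ are smooth, their derivatives at interior points are continuous functionals, and both suprema in (2.1) are attained.

**Lemma 5.1.** *Assume (G) or (A), and let $\Delta=\Delta(m,s)$. Let $\lambda$ maximize $k^{2m}\alpha_k$ and let $\mu$ maximize $k^{2m}\beta_k$ over $k\ge s$. Then*

$$\beta_k\le\Delta\alpha_\lambda(\lambda/k)^{2m},\qquad\Delta\alpha_k\le\beta_\mu(\mu/k)^{2m}\qquad(k\ge s).\tag{5.4}$$

*If $l\in\{\lambda,\mu\}$ and $l\ge2s$, then $\nu_{\lfloor l/2\rfloor}\le3m$. Consequently $\lambda,\mu\le\max\{2s,\,3(3C_0m)^{1/\theta_0}\}$.*

*Proof.* The inequalities (5.4) restate (2.1). If $l\ge2s$, then $\kappa=\lfloor l/2\rfloor\ge s$ and $2\kappa\le l\le3\kappa$. Maximality gives $\alpha_\kappa/\alpha_{2\kappa}\le9^m$ when $l=\lambda$, and $\beta_\kappa/\beta_{2\kappa}\le9^m$ when $l=\mu$. Since $\alpha_\kappa/\alpha_{2\kappa}\le\beta_\kappa/\beta_{2\kappa}$, we get $\nu_\kappa\le3m$ in both cases. The last claim follows from $\nu_\kappa\ge\kappa^{\theta_0}/C_0$. ∎

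### 5.1. The lower bound

For odd $q$, let $X_q$ be the set of points whose coordinates are zeros of the Chebyshev polynomial $T_q$ of modulus at most $1/(2\sqrt d)$. Its cardinality $J$ satisfies $cq^d\le J\le q^d$. Let $\mathcal L_{q,m}$ be the span of the functionals

$$g\mapsto\partial^\gamma g(x),\qquad x\in X_q,\quad1\le|\gamma|\le m.\tag{5.5}$$

Its dimension $N$ is at least $Jm^d/d!$.

**Lemma 5.2.** *Let $n$ be large and $n^{1/(d-1)}\le m\le n^2$. For $g\in\mathcal D_{n,W}\cap\mathcal H^*$, the vectors (5.5) lie in the closure of the union of the images of $H$ polynomial maps of a common type, with*

$$\log H+\sum_i\log D_i+9p\le12Jnm+C_dW\log n.$$

*Proof.* The positions of the nonzero weights can be chosen in $H\le n^{CW}$ ways. Fix one choice.

Call $x^0$ *regular* if, on a neighbourhood of $x^0$, each $y_i$ is either constant or takes its values in the open set where $\sigma_i$ is smooth. Regular points are dense. Indeed, suppose that $z_1,\dots,z_{i-1}$ are smooth on a ball. Either $y_i$ is constant there, or its range contains an interval. In the second case $y_i$ maps some smaller ball into the set where $\sigma_i$ is smooth. Now use induction on $i$.

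At a regular point, modulo terms of order greater than $m$,

$$z_i(x)-z_i(x^0)=\sum_{r=1}^mt_{i,r}\,\big(y_i(x)-y_i(x^0)\big)^r$$

for some real numbers $t_{i,r}$. So each Taylor coefficient of $z_i$ of order $j\in[1,m]$ is a fixed polynomial in the weights and the $t_{i',r}$.

Give $t_{i',r}$ the grade $r-1$, and give the weights the grade $0$. We claim that each monomial of this polynomial has grade $j-1$ and total degree at most $2ij$. Such a monomial is the product of $t_{i,r}$, of $r$ weights, and of $r$ monomials coming from inputs or earlier neurons, whose orders $j_1,\dots,j_r\ge1$ add up to $j$. By induction its grade is $(r-1)+\sum(j_l-1)=j-1$, and its degree is at most $1+r+2(i-1)j\le2ij$. This proves the claim. For the output $g$, the grade is less than $m$ and the degree is at most $3nm$.

Now take $J$ regular points, with common weights and separate variables $t_{i,r}$ for each point. We obtain a polynomial map of $p=Jnm+W$ variables. Its type has $D=2m/(r-1)$ for each $t_{i,r}$ with $r\ge2$, and $D=6nm$ for all other variables. The stated bound follows from $\prod_{r=2}^m2m/(r-1)\le e^{2m}$ and $\log(6nm)\le m$.

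Finally, let the regular points tend to the points of $X_q$. The derivatives of the smooth representative of $g$ converge to (5.5). ∎

The next lemma says that the functionals (5.5) see a target as clearly as (2.1) predicts, provided that the grid has the right density.

**Lemma 5.3.** *Assume (G) or (A). There is a constant $A_0\ge6d$ with the following property. Let $s\ge M\ge A_0m$ and $\Delta=\Delta(M,s)$, and let $\mu$ maximize $k^{2M}\beta_k$ over $k\ge s$. Suppose that $m\ge4d+2$ and $\mu^{4d+2}\le2^m$. Put $\kappa=\lfloor\mu/2\rfloor$, and let $q$ be the largest odd integer with $2dqm\le\kappa$. Then $qm\ge\mu/(18d)$, and (4.2) holds for all $L\in\mathcal L_{q,m}$.*

*Proof.* The first claim follows from $6dqm\ge2d(q+2)m>\kappa\ge\mu/3$.

*Step 1: interpolation.* For $x\in X_q$ let

$$\ell_x(w)=\prod_{i=1}^d\frac{T_q(w_i)}{T_q'(x_i)(w_i-x_i)}.$$

This polynomial equals $1$ at $x$ and vanishes at the other points of $X_q$. Its $i$th factor equals $q^{-1}\big(1+2\sum_{j=1}^{q-1}T_j(x_i)T_j(w_i)\big)$, and $|T_q'(x_i)|\ge q$. So on $[-1,1]$ that factor is bounded in modulus both by $2$ and by $1/(q|w_i-x_i|)$. Hence

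$$|\ell_x(w)^{m+1}(w-x)^\gamma|\le2^{d(m+1)}q^{-|\gamma|},\qquad w\in\mathbf B^d,\ |\gamma|\le m.\tag{5.6}$$

By (5.3) and Cauchy's estimate, $|\ell_x|\ge1/2$ on a polydisc of radius $c/q$ about $x$.

Let $P\in\mathcal P_k$ with $k\ge\mu$. Let $Q_x$ be the Taylor polynomial of degree $m$ of $P\ell_x^{-m-1}$ at $x$, and put $Q=\sum_x\ell_x^{m+1}Q_x$. Then $\deg Q\le2dqm\le\kappa$. The polynomials $Q$ and $P$ have the same derivatives up to order $m$ on $X_q$, so $L(P)=L(Q)$.

Apply (5.3) on a polydisc of radius $cm/k$. For $|\gamma|\le m$, the $\gamma$th Taylor coefficient of $P$ at $x$ is then at most $C^m(k/m)^{|\gamma|}\|P\|_\infty$ in modulus. That of $\ell_x^{-m-1}$ is at most $C^mq^{|\gamma|}$. So that of $Q_x$ is at most $(Ck/(qm))^mq^{|\gamma|}\|P\|_\infty$. With (5.6), (5.1) and $J\le k^d$, this gives

$$\|Q\|_2\le k^{2d}(Ck/\mu)^m\|P\|_2.$$

Write $a_k=a_k(L)$, and let $S=\sum_{i\le\kappa}a_i$ be the squared norm of $L$ on $\mathcal P_\kappa\subset L^2$. Since $k^{4d+2}\le2^m(k/\mu)^m$, we obtain

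$$a_k\le k^{-2}(C_1k/\mu)^{3m}S\qquad(k\ge\mu),\tag{5.7}$$

where $C_1\ge1$ depends only on $d$.

*Step 2: summation.* Put $Y=\sum_{k\le\mu}\beta_ka_k$, so that $Y\ge\beta_\kappa S\ge\beta_\mu S$. By (5.4), $\Delta\le\beta_\mu/\alpha_\mu$. Therefore

$$\Delta\alpha_k\le\beta_k\qquad(k\le\mu),\tag{5.8}$$

and the terms with $k\le\mu$ contribute at most $Y$ to the left side of (4.2). It remains to show that $\Delta\alpha_ka_k\le k^{-2}Y$ for $k>\mu$.

If $k\ge2\mu$, then (5.4) and (5.7) give

$$\Delta\alpha_ka_k\le k^{-2}C_1^{3m}2^{-(2M-3m)}Y,$$

which suffices when $A_0$ is large.

If $\mu<k<2\mu$, then $a_k\le k^{-2}e^{C_2m}S$, where $C_2=3\log(2C_1)$. So it is enough to prove

$$\Delta\alpha_\mu\le e^{-C_2m}\beta_\kappa.\tag{5.9}$$

Suppose first that $\nu_\kappa\ge C_2m$. Then $\alpha_\mu\le\alpha_{2\kappa}\le e^{-C_2m}\alpha_\kappa$, and (5.9) follows from (5.8). Under (A) this case always occurs when $A_0$ is large, because $\kappa\ge M/3$.

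Otherwise (G) gives $\nu_\mu\le3C_0C_2m$. Applying (5.4) at $k=2\mu$, we get

$$\Delta\alpha_\mu=e^{\nu_\mu}\Delta\alpha_{2\mu}\le e^{3C_0C_2m}4^{-M}\beta_\mu.$$

This again implies (5.9) when $A_0$ is large. ∎

*Proof of the lower bounds in Theorem 2.1.* Let $m=\lceil(48\,d!\,n)^{1/(d-1)}\rceil$, and let $M,s$ be the arguments of $\Delta_+$. Take the constant $C$ of the theorem so large that $M\ge A_0m$. By Lemma 5.1, $\mu$ is bounded by a fixed power of $n$. Thus Lemma 5.3 applies for large $n$, and it gives (4.2).

With $q$ as in that lemma,

$$N\ge Jm^d/d!\ge48Jnm,\qquad N\ge c'\mu^d\ge c'C^dW\log n,$$

where $c'$ depends only on $d$. If $C$ is large enough, Lemma 5.2 now gives (4.3). Moreover $N\omega_\mu^2\ge c/\log^2n$, $N\ge c\dim\mathcal P_\mu$ and $N\ge48n^{d/(d-1)}$. Lemma 4.2 yields (2.3) and the first inequality of (2.2). ∎

### 5.2. The upper bound

Let $\mathcal T_{n,W}$ be the closure in $\mathcal H^*$ of the nets with two hidden layers, polynomial activation functions, at most $n$ neurons and at most $W$ nonzero weights. Clearly $\mathcal T_{n,W}+\mathcal T_{n',W'}\subset\mathcal T_{n+n',W+W'}$.

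**Lemma 5.4.** *There is a strictly increasing $C^\infty$ sigmoidal function $\sigma$ such that $\mathcal T_{n,W}$ is always contained in the closure of $\mathcal D^\sigma_{2n,4W}$.*

*Proof.* List as $Q_1,Q_2,\dots$ the rational polynomials whose derivative is positive on $[-1,1]$. Put $\sigma(4j+t)=b_j+c_jQ_j(t)$ for $|t|\le1$. Choose $b_j$ and $c_j>0$ so that the ranges are disjoint subintervals of $(0,1)$ that increase to $1$. Extend $\sigma$ to a smooth, strictly increasing function with limit $0$ at $-\infty$.

Every rational polynomial is a difference of two of the $Q_j$. After rescaling its argument, it is therefore computed exactly on a given bounded interval by two $\sigma$-neurons and a constant. Arbitrary polynomial activation functions are limits of rational ones of the same degrees. The corresponding outputs converge in a finite-dimensional space of polynomials, and hence in $\mathcal H^*$. ∎

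Call a function *additive* if it is a sum of univariate functions of $x_1,\dots,x_d$. Let $G^\tau$, $\tau>1$, be the Gevrey class, defined by bounds $|\partial^\gamma\phi|\le C^{|\gamma|+1}|\gamma|!^\tau$ on compact sets.

By a *word* we mean a product of the fields $X_i\partial_j-X_j\partial_i$. Suppose that $|\partial^\gamma U|\le B^{|\gamma|}$ for $|\gamma|\le l$. Then any word $\mathsf w$ of length $l$ satisfies

$$|\mathsf wU|\le(2(B+l))^l\quad\text{on }\mathbf S^{d+1},\tag{5.10}$$

because each field differentiates either $U$ or a monomial of degree less than $l$.

**Lemma 5.5.** *(i) Let $u,v_1,\dots,v_l$ be additive polynomials. Let $\Lambda\subset\mathbf N_0^l$ be a box with a corner at $0$, and let the $\Phi_\gamma$ be univariate polynomials. Then*

$$\sum_{\gamma\in\Lambda}\Phi_\gamma(u)\,v^\gamma\in\mathcal T_{n',n'},\qquad n'=(2d+1)|\Lambda|.\tag{5.11}$$

*If $\alpha_k\ge ce^{-Ck^\theta}$ and $1<\tau<1/\theta$, the same holds when all the univariate functions involved belong to $G^\tau$.*

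*(ii) For $s\ge1$, the space $\mathcal P_s$ is contained in $\mathcal T_{Cs^{d-1},Cs^{d-1}}$ and in $\mathcal T_{Cs^{d/2},Cs^d}$.*

*Proof.* (i) Let $\widetilde\Phi_\gamma$ be an antiderivative of $\Phi_\gamma$ of order $|\gamma|$. Then

$$\Phi_\gamma(u)v^\gamma=\partial_\xi^\gamma\widetilde\Phi_\gamma(u+\xi\cdot v)\big|_{\xi=0}.$$

Replace the derivative by a forward difference quotient with step $\varepsilon$. This uses only the points $\xi=\varepsilon\gamma'$ with $\gamma'\in\Lambda$. Collecting the terms with the same $\gamma'$, we get a sum

$$\sum_{\gamma'\in\Lambda}\Psi_{\gamma',\varepsilon}(u+\varepsilon\gamma'\cdot v)$$

with polynomials $\Psi_{\gamma',\varepsilon}$. Each argument is additive, so each term costs $d+1$ neurons and $2d+1$ weights. As $\varepsilon\to0$, the sum converges to (5.11) in a finite-dimensional space of polynomials.

On a compact interval, a function $\phi\in G^\tau$ is a uniform limit of polynomials with uniform $G^\tau$ bounds. To see this, multiply $\phi$ by a $G^\tau$ cut-off, convolve with a narrow Gaussian, and truncate the Taylor series of the resulting entire function.

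Gevrey bounds are preserved by products and compositions. So in the Gevrey case, (5.11) is a uniform limit of polynomial expressions $g$ of the same form, with uniform $G^\tau$ bounds on $\mathbf B^d$. By (5.10), $|\Omega^jg|\le C(Cj^\tau)^{2j}$ for all $j\ge1$. Hence $\|g_k\|_2\le C\exp(-ck^{1/\tau})$ uniformly. Since $\theta<1/\tau$, dominated convergence gives convergence in $\mathcal H^*$.

(ii) The first inclusion is (i) with $u=x_d$ and $v=(x_1,\dots,x_{d-1})$. For the second, let $b=\lceil\sqrt{s+1}\,\rceil$ and write

$$P=\sum_{\gamma\in\{0,\dots,b-1\}^d}Q_\gamma(x)\prod_ix_i^{b\gamma_i},\qquad Q_\gamma\in\mathcal P_{db}.$$

The first layer computes the powers $x_i^{bj}$ and a basis of $\mathcal P_{db}$ consisting of powers of affine functions. By polarization, a product of $d+1$ factors is a combination of the $(d+1)$th powers of their $2^{d+1}$ signed sums. Both layers thus have at most $Cb^d$ neurons, and there are at most $Cb^{2d}$ weights. ∎

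The next lemma approximates polynomials of arbitrarily large degree $\lambda$ by nets whose size does not depend on $\lambda$.

**Lemma 5.6.** *Let $0<\theta<1$. There is a constant $A_1=A_1(d,\theta)\ge2$ with the following property. Let $A\ge1$, let $\lambda\ge M\ge A_1A$ with $\lambda,M$ integers, and suppose that*

$$\alpha_\lambda/\alpha_l\le\exp\big(A(l/\lambda)^\theta\big)\qquad\text{for all }l.\tag{5.12}$$

*Then there is a linear map $\mathcal Q:\mathcal P_\lambda\to\mathcal H^*$, with range in $\mathcal T_{n',n'}$ for $n'=C_dM^{d-1}$, such that for $F\in\mathcal P_k$ with $M\le k\le\lambda$,*

$$\|F-\mathcal QF\|_\infty\le e^{-M}\|F\|_\infty,\qquad\|F-\mathcal QF\|_*\le\frac{2^{d+1}e^{-M/2}}{\sqrt{\alpha_\lambda}}\Big(\frac k\lambda\Big)^M\|F\|_\infty.\tag{5.13}$$

*Proof.* Fix $\tau\in(1,1/\theta)$. Put $h=\varepsilon M/\lambda$, where $\varepsilon=\varepsilon(d)$ is small.

*Step 1: a partition of unity.* Let $b_i=1/(C_\tau M\max\{1,i/M\}^\tau)$, with $C_\tau$ so large that $\sum_{i\ge1}b_i\le1/3$. Following [6, Section 1.3], let $\chi$ be the convolution of $1_{[-1/2,1/2]}$ with all the functions $b_i^{-1}1_{[-b_i/2,b_i/2]}$. Then $\chi\ge0$, its support lies in $[-2/3,2/3]$, its integer translates add up to $1$, and

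$$|\chi^{(i)}|\le\frac{2^i}{b_1\cdots b_i}\le\big(2C_\tau M\max\{1,i/M\}^\tau\big)^i.\tag{5.14}$$

For $z\in h\mathbf Z^d$ put $\chi_z(x)=\prod_i\chi((x_i-z_i)/h)$. This function is supported in the cube $I_z=z+[-2h/3,2h/3]^d$. We keep only the cubes that meet $\mathbf B^d$.

*Step 2: Taylor expansion in $d-1$ variables.* If $|z|\le1/2$, we say that $z$ has class $0$, and we put $t(x)=x_d$ and $x'=(x_1,\dots,x_{d-1})$. Otherwise we choose $i$ with $|z_i|\ge1/(2\sqrt d)$ and say that $z$ has class $i$. In that case $t(x)=x\cdot x$, and $x'$ is $x$ with the $i$th coordinate deleted.

In both cases $w\mapsto(w',t(w))$ is a holomorphic chart near $z$. Its radius and its bi-Lipschitz constants depend only on $d$. In this chart, let $F_z$ be the Taylor polynomial of $F$ of degree $M-1$ in $w'$ at $z'$, with $t$ held fixed. Define

$$\mathcal QF=\sum_z\chi_zF_z.$$

Let $Z=(w,y)$ satisfy $Z\cdot Z=1$ and lie within $h$ of a point $(x,y^0)\in\mathbf S^{d+1}$ with $x\in I_z$. We claim that

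$$|F(w)-F_z(w)|\le\delta:=e^{-M}(k/\lambda)^M\|F\|_\infty.\tag{5.15}$$

Let $w(\zeta)$ be the point with coordinates $(z'+\zeta(w'-z'),\,t(w))$. Let $\Theta=c_1M/(kh)=c_1\lambda/(\varepsilon k)$, where $c_1=c_1(d)$ is small and $\varepsilon\le c_1/(2e^2)$. For $|\zeta|\le\Theta$, the point $w(\zeta)$ is defined and $|w(\zeta)-z|\le Cc_1M/k$.

In class $0$ we apply (5.3). In the other classes $w(\zeta)\cdot w(\zeta)=w\cdot w$, so $(w(\zeta),y)$ stays on the complex sphere, and we apply (5.2). If $c_1$ is small, both give $|F(w(\zeta))|\le e^M\|F\|_\infty$.

The number $F_z(w)$ is the value at $\zeta=1$ of the Taylor polynomial of degree $M-1$ of $F(w(\zeta))$ at $\zeta=0$. The remainder is at most $2\Theta^{-M}e^M\|F\|_\infty\le\delta$. This proves (5.15), and with it the first inequality of (5.13).

*Step 3: the norm of the error.* Put $U=F-\mathcal QF=\sum_z\chi_z(F-F_z)$, so that $\|U\|_\infty\le\delta$.

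A word of length $l$ acts as the mixed derivative $\partial_{\xi_1}\cdots\partial_{\xi_l}$ at $0$ along $e^{\xi_1E_1}\cdots e^{\xi_lE_l}X$, where the $E_i$ are real antisymmetric matrices of norm one. For complex $\xi_i$ with $|\xi_i|\le h/(2l)$, this point stays on the complex sphere and within $h$ of $X$. By (5.15) and Cauchy's estimate, the word applied to $F-F_z$ is at most $(2l/h)^l\delta$ at all points over $I_z$.

Let $j\ge1$. By (5.10) and (5.14), a word of length $l\le2jM$ applied to $\chi_z$ is at most $(C\lambda j^\tau)^l$. At most $2^d$ cubes overlap, so Leibniz's rule gives

$$|\Omega^{jM}U|\le2^d\delta\,(C\lambda j^\tau)^{2jM}.$$

Since $-\Omega$ is at least $l^2$ on $V_l$, there is $C_3=C_3(d,\tau)\ge2$ such that

$$\Big\|\sum_{l\ge C_3\lambda j^\tau}U_l\Big\|_2\le2^d\delta e^{-jM}\qquad(j\ge0).$$

Split $U$ into the blocks $C_3\lambda j^\tau\le l<C_3\lambda(j+1)^\tau$. By (5.12) and $\tau\theta<1$,

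$$\|U\|_*\le\frac{2^d\delta}{\sqrt{\alpha_\lambda}}\sum_{j\ge0}e^{-jM}e^{AC_3(j+1)/2}.$$

With $A_1=C_3$ this gives the second inequality of (5.13).

*Step 4: $\mathcal QF$ is a limit of small nets.* Write $F_z=\sum_{|\gamma|<M}c_{z,\gamma}(t)\,x'^\gamma$. The coefficients are analytic near $t(I_z\cap\mathbf B^d)\subset[-1,1]$. After multiplying them by $G^\tau$ cut-offs equal to $1$ on that set, we may assume that they are supported in $(-2,2)$.

Write $z=hj$ with $j\in\mathbf Z^d$ and $|j_i|\le J_0$. The code $\iota(j)=4\sum_i(2J_0+1)^{i-1}j_i$ is injective, with values in $4\mathbf Z$. For $b\in\{0,1\}$ let

$$\eta_b(\xi)=\sum_{l\equiv b\ (2)}\chi(\xi/h-l).$$

Choose $\psi_b\in G^\tau$ equal to $l$ on $[h(l-2/3),h(l+2/3)]$ for every $l\equiv b\pmod2$. This is possible because these intervals are disjoint.

Fix a class and a parity vector $\pi\in\{0,1\}^d$. Let $\sum'$ run over the points $z=hj$ of that class with $j\equiv\pi\pmod2$. Put

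$$u(x)=t(x)+4\sum_i(2J_0+1)^{i-1}\psi_{\pi_i}(x_i),\qquad\Phi_\gamma(\xi)={\sum}'c_{z,\gamma}(\xi-\iota(j)).$$

If $x\in\mathbf B^d$ and $\prod_i\eta_{\pi_i}(x_i)\ne0$, then $x$ lies in exactly one cube $I_{hj}$ of parity $\pi$. The product then equals $\chi_{hj}(x)$, and $u(x)=t(x)+\iota(j)$. Consequently, on all of $\mathbf B^d$,

$${\sum}'\chi_zF_z=\sum_{|\gamma|<M}\Phi_\gamma(u)\,x'^\gamma\prod_i\eta_{\pi_i}(x_i).$$

The function $u$ is additive. So the right side has the form (5.11), with $v=(x',\eta_{\pi_1}(x_1),\dots,\eta_{\pi_d}(x_d))$ and $\Lambda=\{0,\dots,M-1\}^{d-1}\times\{0,1\}^d$. There are $(d+1)2^d$ such sums. By (5.12), the Gevrey case of Lemma 5.5(i) applies to each of them. ∎

*Proof of the upper bound in Theorem 2.1.* Let $m,s$ be the arguments of $\Delta=\Delta_-$, let $\lambda$ be as in Lemma 5.1, and let $f\in\mathcal H_K^R$. By (5.4),

$$\Big\|\sum_{k>\lambda}f_k\Big\|_*^2\le R^2\frac{\beta_\lambda}{\alpha_\lambda}\le R^2\Delta.\tag{5.16}$$

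If (G) holds and $\lambda\ge2s$, then Lemma 5.1 gives $\nu_l\le9C_0m(l/\lambda)^\theta$ for $l\ge\lambda$. Summing over $l=\lambda,2\lambda,4\lambda,\dots$ proves (5.12) with $A=C_4m$, where $C_4=C_4(C_0,\theta)\ge1$.

Fix an integer $A_2\ge9C_0$; under (G), require also $A_2\ge A_1C_4$. Put $M=A_2m$. Choose the constant $c$ of the theorem so small that $C_dM^{d-1}\le n/8$ and $\mathcal P_{A_2s}\subset\mathcal T_{n/8,W/8}$. The second requirement can be met by Lemma 5.5(ii), because $n\le W\le n^2$.

If $\lambda\le A_2s$, take $g=\sum_{k\le\lambda}f_k$. Under (A) this case always occurs, by Lemma 5.1. If $\lambda>A_2s$, take

$$g=\sum_{k\le A_2s}f_k+\mathcal Q\Big(\sum_{A_2s<k\le\lambda}f_k\Big).$$

For $A_2s<k\le\lambda$, (5.1) and (5.4) give

$$\|f_k\|_\infty\le C\lambda^dR\sqrt{\Delta\alpha_\lambda}\,(\lambda/k)^m.$$

Hence, by (5.13),

$$\sum_{A_2s<k\le\lambda}\|f_k-\mathcal Qf_k\|_*\le C\lambda^{d+1}e^{-M/2}R\sqrt\Delta\le R\sqrt\Delta$$

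for large $n$, since $\lambda$ is bounded by a power of $n$.

In both cases $g\in\mathcal T_{n/4,W/4}$, and (5.16) gives $\|f-g\|_*\le2R\sqrt\Delta$. Lemma 5.4 completes the proof. ∎

**Remark 5.7.** If $\alpha_k=(k+1)^{-2r}$, then (5.12) holds with $\theta=1/2$ and a constant $A$ independent of $\lambda$. Fix an integer $M>\max\{A_1A,r\}$ and let $\lambda\to\infty$ in (5.13). Every polynomial then lies in $\mathcal T_{n',n'}$, so $\mathcal D^\sigma_{4n',4n'}$ is dense in $\mathcal H^*$.

### 5.3. Shallow nets and the examples

*Proof of Proposition 2.2.* The upper bound follows by truncation from the inclusion $\mathcal P_{s_-}\subset\mathcal N_n$ [11, 20].

For the lower bound let $s=s_+$, and use the $N=\dim\mathcal P_s$ functionals $g\mapsto\langle g,P_{k,i}\rangle$ with $k\le s$. They satisfy (4.2) with $\mu=s$ and $\Delta=\beta_s/\alpha_s$.

The projection of $\phi(\xi\cdot x)$ onto $V_k$ is a multiple of $C_k^{d/2}(\xi\cdot x)$, where $C_k^{d/2}$ is the Gegenbauer polynomial [20]. So the projection of $g\in\mathcal N_n$ onto $\mathcal P_s$ has the form $\sum_{i\le n}\sum_{k\le s}c_{i,k}C_k^{d/2}(\xi_i\cdot x)$. This is a polynomial map whose type has $D=2$ for each $c_{i,k}$ and $D=2s$ for each coordinate of each $\xi_i$. The left side of (4.3) is at most $C_dns$, while $N\ge s^d/d!$. Lemma 4.2 applies once the constant in $s_+$ is large. ∎

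*Proof of Corollary 2.3.* The failure probabilities in Theorem 2.1 and Proposition 2.2 are summable in $n$. So for $\rho$-almost every $f$ the lower bounds hold for all large $n$. It remains to evaluate $\Delta(m,s)$. By (5.4),

$$\beta_\lambda/\alpha_\lambda\le\Delta(m,s)\le\beta_\mu/\alpha_\mu.$$

(i) Both $\lambda$ and $\mu$ are of order $s+m^{1/a}$. Hence $\Delta(m,s)\asymp(s+m^{1/a})^{-2r}$.

(ii) Here $s\asymp m$. The logarithm of $\sup_{k\ge s}k^{2m}e^{-k^t}$ equals $(2/t)m\log m+O(m)$ if $t\le1$, and $-s^t+O(m\log m)$ if $t>1$. Subtract the values at $t=a$ and $t=b$.

(iii) Apply (2.3) with $\alpha_k=\sqrt{\beta_k}$. Then $\lambda\asymp m+m^{1/b}$, so $\Delta_+\ge\exp(-Cm^{\max\{b,1\}})$. The lower bound on the error follows from

$$\|f-g\|_*^2\le\|f-g\|_2\|f-g\|_K\le5R\|f-g\|_2.$$

For the upper bound, take the function $g$ from the proof of the upper bound in Theorem 2.1, with $\alpha_k=\beta_k$. Then $\Delta=1$, so $\|g\|_K\le3R$. The truncation error in $L^2$ is at most $R\sqrt{\beta_\lambda}\le R\exp(-cm^{\max\{b,1\}})$. The operator $\mathcal Q$ is used only when $b<1$, and by the first inequality of (5.13) it adds at most $CR\lambda^{d+1}e^{-M}$. Finally, $g$ is a limit in $\mathcal H_K$ of nets in $\mathcal D^\sigma_{n,n}$. ∎
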